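\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rR}{\mathbb R}
\newcommand{\cH}{{\cal H}}
\newcommand{\cT}{{\cal T}}
\newcommand{\ri}{{\rm i}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ind}{{\rm I}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\title{{\bf Minimax estimation of joint distribution functions under measurement error, for every dimension and sample size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The prevalence of a condition defined by $d$ thresholds is determined by one value of a joint distribution function. Without measurement errors this value is estimable at the rate $n^{-1/2}$ in any dimension. We determine what happens when every coordinate is measured with error.

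For a class of supersmooth errors that includes the normal and the Cauchy, we find the minimax risk over H\"older classes for all $n$ and $d$, up to factors that depend on neither. For normal errors and Lipschitz distribution functions the risk is of order $d^{1/4}/\sqrt{\ln n}$ when $\ln n\geq\sqrt d\,\ln^3(ed)$, and follows a second explicit formula otherwise. For Laplace and Gamma errors we find the logarithm of the required sample size up to constant factors, and it has three regimes. The estimators need neither tail conditions nor knowledge of the smoothness. The same rates hold in the Kolmogorov distance.
\end{abstract}

\noindent{\bf Keywords: adaptive estimator, deconvolution, high dimension, minimax risk, prevalence.}

\section{Introduction}
Many populations are classified by several thresholds at once. A person is hypertensive if either the systolic or the diastolic pressure is too high, and a manufactured item conforms only if all of its characteristics are within their limits. The proportion of interest is then given by a joint distribution function, and usually each coordinate is observed with error. Dattner and Reiser \cite{DR}, whose work is our starting point, quote the criterion $140/90$ mmHg and estimate the prevalence of its systolic part. They also stress that the estimation of distribution functions has a theory of its own, distinct from that of densities. For direct observations the distinction is greatest in high dimension, where the empirical distribution function at a point suffers no loss at all. We ask how much of this advantage survives measurement error.

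The univariate problem is well studied. Fan \cite{Fan} obtained optimal rates for supersmooth errors under tail conditions. Hall and Lahiri \cite{HL} and Dattner, Goldenshluger and Juditsky \cite{DGJ} treated ordinary smooth errors. In \cite{DGJ,DR} tail conditions were removed by inverting the characteristic function directly. Recently Scricciolo \cite{Scr} found rates in the $L^1$ distance, optimal up to logarithms, for multivariate distribution functions under ordinary smooth errors in a fixed dimension.

The closest results in growing dimension concern binary data. De, O'Donnell and Servedio \cite{DOS} and Polyanskiy, Suresh and Wu \cite{PSW} showed that estimating the probability of one string of $d$ bits from randomly flipped copies (population recovery) takes $\exp\{\Theta(d^{1/3})\}$ observations. They also found the dependence on the accuracy and the flip rate. Chen et al.\ \cite{Chen} met the exponent $d^{1/2}$ when only approximate Fourier coefficients are available. For continuous variables there is the further difficulty that any number of coordinates may lie arbitrarily close to their thresholds.

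We prove the following.
\begin{enumerate}
\item For supersmooth errors of order $\beta\geq1$ we determine the minimax risk, up to constant factors, for every pair $(n,d)$. This is our main result. No logarithmic gap is left in either variable.
\item For ordinary smooth errors we give upper and lower bounds for every $(n,d)$ which agree up to constants in front of the risk and of $\ln n$. When $d\geq\ln^2n$ they give the exact order of the risk, which is logarithmic even for Laplace errors.
\item We deduce necessary and sufficient conditions on $d$ for consistency, and show that estimating the whole distribution function costs no more than estimating one value.
\end{enumerate}

Section 2 describes the estimators and states the theorems, Section 3 draws the consequences, and Section 4 is a discussion. All proofs are in the appendix.

\section{The estimation method}
\subsection{Deconvolution estimator}
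We observe $n\geq3$ independent copies $Y^{(1)},\ldots,Y^{(n)}$ of
\[
Y=X+\epsilon\in\rR^d .
\]
The coordinates of $\epsilon$ are independent of each other and of $X$. They have a known common density $f_\epsilon$ with characteristic function $\phi_\epsilon$. The coordinates of $X$ may be dependent. We wish to estimate $F_X(x_0)=P(X\leq x_0)$, where the inequality is coordinatewise. Write $\one=(1,\ldots,1)$.

\begin{definition}
Let $0<s\leq1$ and $L>0$. The class $\cH_s(L)$ consists of the distribution functions on $\rR^d$ for which $F(x+t\one)-F(x)\leq Lt^s$ for all $x\in\rR^d$ and $t>0$.
\end{definition}

By monotonicity this is H\"older continuity in the maximum norm, and it places no restriction on the tails. With $s=1$ it holds, for example, whenever $X=W+Z\one$, where $W$ is arbitrary and the independent scalar $Z$ has a density bounded by $L$. For $d=1$ and $|\alpha|<1/2$, the Sobolev class of index $\alpha$ used in \cite{DR} lies in such a class with $s=\alpha+1/2$. The minimax risk is
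\[
R_{n,d}:=\inf_{\hat F}\sup_{F_X\in\cH_s(L)}\big\{E|\hat F-F_X(x_0)|^2\big\}^{1/2}.
\]
It does not depend on $x_0$, so we take $x_0=0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $f_\epsilon$, $s$ and $L$, and never on $n$ or $d$. We write $D_x$ for the unit mass at $x$, $\|\cdot\|$ for the total variation norm, $\ind$ for an indicator, and $M(x):=\max_jx_j$. We always assume the following.

\begin{assumption}\label{as:mom}
$E|\epsilon_1|^\tau<\infty$ for some $\tau\in(0,1]$.
\end{assumption}

Our building block is the inversion kernel of \cite{DGJ,DR}, averaged over a random threshold $\xi$:
\begin{equation}\label{eq:u}
u_\xi(y):=\frac12+\frac1\pi\int_0^\infty\frac1\omega\,
\Im\Big\{e^{\ri\omega y}\,\frac{\overline{\phi_\xi(\omega)}}{\phi_\epsilon(\omega)}\Big\}d\omega .
\end{equation}
It satisfies $Eu_\xi(x+\epsilon_1)=P(\xi<x)$. Our estimators have the form
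\begin{equation}\label{eq:est}
\hat F=\frac1n\sum_{l=1}^nT(Y^{(l)}),
\end{equation}
with $T$ built from such kernels. The obvious choice $T(y)=\prod_j\{1-u_\xi(y_j)\}$ inflates the second moment once for each of the $d$ coordinates. We replace it by combinations that are much cheaper to deconvolve.

\subsection{Supersmooth errors}
\begin{assumption}\label{as:super}
For some $\beta,\gamma>0$ and all $\omega\in\rR$,
$\;ce^{-\gamma|\omega|^\beta}\leq|\phi_\epsilon(\omega)|\leq Ce^{-\gamma|\omega|^\beta}$.
\end{assumption}

Let $\xi$ have a symmetric Schwartz density, positive at zero, with $\phi_\xi$ supported in $[-1,1]$. Fix a bandwidth $\delta\in(0,1]$ and put
\[
\theta:=2^{1/(2\beta)},\qquad K:=\lceil\log_4(1/\delta)\rceil,\qquad I:=\lceil\log_4(32d)\rceil .
\]
For $x\in\rR^d$, $0\leq k\leq K$, $0\leq i\leq I$ and independent copies $\xi_{jkl}$ of $\xi$, define
\[
b_{jki}:=\prod_{l=0}^i\ind\big\{x_j>\delta(4^k+2^k\theta^{-l}\xi_{jkl})\big\},\qquad
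\bar b_{ki}:=\frac1d\sum_{j=1}^db_{jki}.
\]
Thus $b_{jki}=1$ means that coordinate $j$ has passed $i+1$ increasingly precise tests of exceeding $4^k\delta$. Given a starting level $i_0\leq I$, set
\begin{equation}\label{eq:rec}
H_{k,i_0}:=1,\qquad H_{k,i+1}:=H_{ki}\,(1-4^i\bar b_{ki}H_{ki}),\qquad H:=\prod_{k=0}^KH_{kI}.
\end{equation}
We shall see that $EH$ approximates $\ind\{x\leq0\}$. Expand $H$ in the variables $b_{jki}$. Each monomial has the form $\prod_{j\in S}\ind\{x_j>\zeta_j\}$ with independent thresholds $\zeta_j$. Replacing it by $\prod_{j\in S}u_{\zeta_j}(y_j)$ defines a nonrandom function $T$ with $ET(x+\epsilon)=EH$.

The precise tests, which are expensive to deconvolve, enter (\ref{eq:rec}) only with low degree. We borrow this interleaving of amplification and verification from the quantum search algorithm of H{\o}yer, Mosca and de Wolf \cite{HMW}. That degree $\sqrt d$ is needed and suffices to approximate the OR of $d$ bits is due to Nisan and Szegedy \cite{NS}.

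Define
\[
h:=\Big(\frac{\sqrt d}{\ln n}\Big)^{1/\beta},\qquad h_*:=\{\ln(ed)\}^{-1-1/\beta},\qquad
\delta_{n,d}:=\begin{cases}h,&h\leq h_*,\\[2pt]
\min\{1,\;h_*\ln^2(eh/h_*)\},&h>h_*.\end{cases}
\]

\begin{theorem}\label{th:super}
Let Assumptions \ref{as:mom} and \ref{as:super} hold with $\beta\geq1$. Then for all $n\geq3$ and $d\geq1$
\[
c\,\delta_{n,d}^{\,s}\;\leq\;R_{n,d}\;\leq\;C\,\delta_{n,d}^{\,s}.
\]
If $\beta<1$, the same holds whenever $h\leq h_*$. The upper bound is attained by an estimator that does not depend on $s$ or $L$.
\end{theorem}

For $d=1$ this is the rate $(\ln n)^{-s/\beta}$ of \cite{Fan,DR}. As long as $h\leq h_*$, the whole effect of the dimension is to divide $\ln n$ by $\sqrt d$. For normal errors and $s=1$ the theorem reads
\[
R_{n,d}\asymp\begin{cases}
d^{1/4}/\sqrt{\ln n},&\ln n\geq\sqrt d\,\ln^3(ed),\\[4pt]
\min\Big\{1,\;\{\ln(ed)\}^{-3/2}\ln^2\dfrac{e\sqrt d\,\ln^3(ed)}{\ln n}\Big\},&\text{otherwise}.
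\end{cases}
\]
The second regime appears because a single vector $Y$ is itself a sample of size $d$. At resolutions coarser than $h_*$ it reveals whether many of its own coordinates exceed the threshold. After such vectors are screened out, the recursion can start at a level $i_0>0$.

In the lower bound the coordinates are independent given a latent variable $z$, with common law $\mu_z$. The main step is to construct $\mu_z$ so that the part of it which the error damps by $\exp(-c\lambda^\beta)$ varies in $z$ at a frequency proportional to $\lambda^\beta$, simultaneously at all relevant scales $\lambda$. Working on all these scales at once is what avoids a logarithmic loss.

\begin{remark}
Theorem \ref{th:super} extends to normal errors with any known covariance matrix whose eigenvalues lie in a fixed interval $[\sigma_0^2,\sigma_1^2]\subset(0,\infty)$. Indeed, adding independent normal noise turns covariance $\sigma_0^2{\rm Id}$ into the given one, and the given one into $\sigma_1^2{\rm Id}$.
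\end{remark}

\subsection{Ordinary smooth errors}
For an integer $q\geq1$ let $\Delta_\delta:=\sum_{l=0}^q(-1)^l\binom qlD_{(1-l)\delta}$.

\begin{assumption}\label{as:ord}
For some $\beta>1/2$:

(a) $f_\epsilon$ is bounded and $|\phi_\epsilon(\omega)|\geq c(1+|\omega|)^{-\beta}$;

(b) there are $q$ and a probability measure $\mu_*$ on $(-\infty,0]$ such that, for all small $\delta$,
\[
\int\frac{(\Delta_\delta*f_\epsilon)^2}{\mu_**f_\epsilon}\leq C\delta^{2\beta-1}.
\]
\end{assumption}

Part (a) serves the upper bound and part (b) the lower bound. Both hold for Laplace errors, with $\beta=2$, and for Gamma errors with shape $\beta\geq1$ and any location; see the end of the appendix. Define
\[
W_d(y):=\begin{cases}
1,&y\leq d^{1/3},\\
y^3/d,&d^{1/3}\leq y\leq d^{1/2},\\
\sqrt d\,\exp\{(y^2/d)^{1/3}-1\},&d^{1/2}\leq y\leq d^2,\\
\sqrt d\,\exp\{y/d-1\},&y\geq d^2.
\end{cases}
\]

\begin{theorem}\label{th:ord}
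Let Assumptions \ref{as:mom} and \ref{as:ord} hold. Then for all $n\geq3$ and $d\geq1$
\[
c\,W_d(C\ln n)^{-s/(2\beta-1)}\;\leq\;R_{n,d}\;\leq\;C\,W_d(c\ln n)^{-s/(2\beta-1)}.
\]
In particular $R_{n,d}\asymp\min\{1,d/\ln^3n\}^{s/(2\beta-1)}$ when $d\geq\ln^2n$. The upper bound is attained by an estimator that does not depend on $s$ or $L$.
\end{theorem}

Polynomial rates, the usual mark of ordinary smooth errors, therefore set in only when $\ln n$ reaches the order $d^2$. Before that the risk decays as a power of $\ln n$, and then as $\exp\{-c(\ln n)^{2/3}d^{-1/3}\}$. The exponent $1/3$ in the first transition is that of population recovery \cite{DOS,PSW}.

\section{Consequences for prevalence estimation}
The theorems say exactly how many criteria a study of size $n$ can handle.

\begin{corollary}\label{cor:cons}
Let $d=d_n$ and $n\to\infty$. Under the conditions of Theorem \ref{th:super} with $\beta\geq1$, we have $R_{n,d}\to0$ if and only if
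\[
d\leq(\ln n)^2\exp\big\{o\big((\ln\ln n)^{(\beta+1)/(2\beta)}\big)\big\}.
\]
Under the conditions of Theorem \ref{th:ord}, we have $R_{n,d}\to0$ if and only if $d=o(\ln^3n)$.
\end{corollary}

Diagnostic thresholds are often revised, so one may want all of them at once.

\begin{corollary}\label{cor:sup}
Theorems \ref{th:super} and \ref{th:ord} remain true if the loss $|\hat F-F_X(x_0)|$ is replaced by $\sup_{x\in\rR^d}|\hat F(x)-F_X(x)|$.
\end{corollary}

\section{Discussion}
Measurement error removes the immunity of the distribution function to the dimension. Without structural assumptions on $X$, only a power of $\ln n$ many criteria can be accommodated. The estimators above show that this number is nevertheless far larger than the order $\ln n$ suggested by coordinatewise inversion.

Several questions remain. When $\ln n$ is much larger than $\sqrt d$, Theorem \ref{th:ord} does not identify the constant in the exponent. Theorem \ref{th:super} leaves open the case $\beta<1$, $h>h_*$. We have not treated $s>1$ or an unknown error distribution. Finally, the estimators were designed to attain the rates, and we have not studied their numerical performance.

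\appendix
\section{Appendix}
We write $\cT_m$ for the Chebyshev polynomial of degree $m$. The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. A polynomial of degree $m\geq1$ that is bounded by one on $[0,1]$ has length at most $C^m$, as its Chebyshev expansion shows. Since $R_{n,d}\leq1$, an upper bound is trivial whenever the bandwidth chosen below exceeds one.

\subsection{Three basic lemmas}
\begin{lemma}\label{lem:u}
Let $\phi_\epsilon$ have no zeros. Let $\xi$ have a density and a finite mean, and let $\int|\phi_\xi/\phi_\epsilon|<\infty$. Then $Eu_\xi(x+\epsilon_1)=P(\xi<x)$ for all $x$, and
\[
\sup|u_\xi|\leq C+\int_1^\infty\frac{|\phi_\xi(\omega)|}{\omega|\phi_\epsilon(\omega)|}d\omega,\qquad
\sup_xEu_\xi^2(x+\epsilon_1)\leq C+C\|f_\epsilon\|_\infty\int_1^\infty\frac{|\phi_\xi(\omega)|^2}{\omega^2|\phi_\epsilon(\omega)|^2}d\omega,
\]
where $C$ does not depend on $\xi$.
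\end{lemma}
\begin{proof}
On $(0,1]$ we have $|1/\phi_\epsilon(\omega)-1|\leq C\omega^\tau$. Hence this part of the integral in (\ref{eq:u}) differs by at most $C$ from $E\int_0^1\omega^{-1}\sin\{\omega(y-\xi)\}d\omega$, which is bounded by two. The part over $(1,\infty)$ is bounded directly for the first inequality, and by Plancherel's theorem for the second.

On $(0,1]$ the integrand is at most $C\omega^{\tau-1}(1+E|y-\xi|^\tau)$ in absolute value, so Fubini's theorem applies. It gives
\[
Eu_\xi(x+\epsilon_1)=\frac12-\frac1\pi\int_0^\infty\omega^{-1}\Im\{e^{-\ri\omega x}\phi_\xi(\omega)\}d\omega,
\]
and this equals $P(\xi<x)$ by the inversion formula of Gil-Pelaez \cite{GP}.
\end{proof}

\begin{lemma}\label{lem:risk}
Let $0<\delta\leq1$. Suppose that for all $x\in\rR^d$ we have $ET^2(x+\epsilon)\leq\sqrt n$ and
\begin{equation}\label{eq:bias}
|ET(x+\epsilon)-\ind\{x\leq0\}|\leq C\min\{1,\delta^2/M(x)^2\}+C\delta .
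\end{equation}
Then the maximal risk of (\ref{eq:est}) over $\cH_s(L)$ is at most $C\delta^s+n^{-1/4}$.
\end{lemma}
\begin{proof}
The variance is at most $n^{-1/2}$. Since $P(|M(X)|<t)\leq L(2t)^s$, the bias is controlled by
\[
E\min\{1,\delta^2/M(X)^2\}=\int_0^1P(|M(X)|<\delta/\sqrt v)\,dv\leq4L\delta^s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $0<\delta\leq1$ and $A\geq2$. Let $\Sigma$ be a signed measure on $\rR^d$ of total mass zero such that
\[
\|\Sigma\|\leq A,\qquad n\|\Sigma*f_\epsilon^{\otimes d}\|\leq1,\qquad
\Sigma\{x:x\leq u\one\}\geq\varepsilon\quad\text{for }0<u<\delta.
\]
Then $R_{n,d}\geq c\,\delta^s\varepsilon/A$.
\end{lemma}
\begin{proof}
Write $2\Sigma/A=\Pi_0-\Pi_1$ with probability measures $\Pi_i$. Let $G_i$ be the distribution function of $W-Z\one$, where $W\sim\Pi_i$ and $Z$ is independent and uniform on $(0,\delta)$. Then $G_i(x+t\one)-G_i(x)\leq\min(1,t/\delta)\leq(t/\delta)^s$.

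Let $F_*\in\cH_s(L/2)$ be the law of $Z'\one$, with $Z'$ uniform on a long interval. Put $w=\min(1,L/2)\delta^s$. The mixtures $F_i=(1-w)F_*+wG_i$ lie in $\cH_s(L)$, and $F_0(0)-F_1(0)\geq2w\varepsilon/A$. The two laws of the sample are at $L^1$ distance at most one. Le Cam's two point inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:super}: upper bound}
If $\beta\geq1$ and $d>\ln^3n$, then $h\geq d^{1/(6\beta)}$ and $\delta_{n,d}\geq c$, so there is nothing to prove. If $h\leq h_*$, then $d\leq\ln^2n$. We may therefore assume $d\leq\ln^3n$, and then $n^{-1/4}\leq C\delta_{n,d}$.

Fix $q\geq8$ with $\theta^q\geq8$. We use $P(|\xi|\geq t)\leq Ct^{-q}$.

\subsubsection{Bounding the bias}
Let $A_k:=\{4^{i_0}\bar b_{ki_0}\leq1\}$; this event is certain when $i_0=0$. Put $y_i:=4^i\bar b_{ki}H_{ki}$. Since $\bar b_{ki}$ decreases in $i$, induction shows that on $A_k$
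\[
0\leq H_{ki}\leq1,\qquad0\leq y_{i+1}\leq4y_i(1-y_i)\leq1 .
\]
Two facts follow on $A_k$. First, $1-H_{kI}\leq\sum_i4^i\bar b_{ki}$. Second, if some $b_{jkI}=1$, then $y_I\leq1$ forces $H_{kI}\leq d4^{-I}\leq1/32$. Let $\tilde H:=\prod_kH_{kI}\ind(A_k)$, so that $0\leq\tilde H\leq1$.

$1^0$. Suppose $M(x)=-t\leq-\delta$. Because $t+4^k\delta\geq t^{1/4}(4^k\delta)^{3/4}$,
\[
E\bar b_{ki}\leq P\Big\{|\xi|\geq\frac{\theta^i(t+4^k\delta)}{2^k\delta}\Big\}\leq C8^{-i}2^{-kq/2}(\delta/t)^{q/4}.
\]
Multiply by $4^i$ and sum over $i$ and $k$. The range $-\delta<M(x)\leq0$ being trivial, we obtain
\begin{equation}\label{eq:neg}
1-E\tilde H\leq C\min\{1,\delta^2/M(x)^2\}+\sum_kP(A_k^c)\qquad\text{if }M(x)\leq0 .
\end{equation}

$2^0$. Suppose $M(x)=x_j=t>0$. If $2\cdot4^k\delta\leq t$, then
\[
P(b_{jkI}=0)\leq\sum_lP(\xi\geq2^k\theta^l)\leq C2^{-kq}.
\]
This is at most $1/32$ once $k$ exceeds a constant, and then $EH_{kI}\ind(A_k)\leq1/16$. There are at least $\min\{K,\log_4(t/\delta)\}-C$ such $k$, and different $k$ are independent. Hence
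\begin{equation}\label{eq:pos}
E\tilde H\leq C\min\{1,\delta^2/M(x)^2\}+C\delta^2\qquad\text{if }M(x)>0 .
\end{equation}

\subsubsection{Bounding the variance}
We claim that
\begin{equation}\label{eq:norm}
\max\{|H|,|T|\}\leq\exp\{C_1\sqrt d\,2^{-i_0/2}\delta^{-\beta}\}.
\end{equation}
Let $L_i\geq1$ be the length of $H_{ki}$ as a polynomial in the variables $b$. By (\ref{eq:rec}), $L_{i+1}\leq2\cdot4^iL_i^2$. Therefore
\[
\ln L_I\leq\sum_{i\geq i_0}2^{I-1-i}\ln(2\cdot4^i)\leq C\sqrt d\,2^{-i_0/2}.
\]
As $K+1\leq C\delta^{-\beta}$, the length of $H$ satisfies a bound of the form (\ref{eq:norm}). It remains to bound the function substituted for each monomial.

Degrees double at each step of (\ref{eq:rec}). So a monomial contains at most $2^{I-i}$ variables $b_{jki}$ with a given pair $(k,i)$, and none with $i<i_0$. Let $j$ be a coordinate that occurs in it. For each $k$ that occurs with $j$, let $i_{jk}$ be the highest level. Then $\zeta_j$ is the maximum of the independent variables $\delta(4^k+2^k\theta^{-l}\xi_{jkl})$ over these $k$ and $l\leq i_{jk}$. Its distribution function is a product of band-limited functions, so $\phi_{\zeta_j}$ vanishes outside $[-\lambda_j,\lambda_j]$, where
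\[
\lambda_j=\delta^{-1}\sum_k\sum_{l\leq i_{jk}}2^{-k}\theta^l\leq C\delta^{-1}\max_k2^{-k/2}\theta^{i_{jk}}.
\]
Lemma \ref{lem:u} gives $|u_{\zeta_j}|\leq\exp\{C(1+\lambda_j^\beta)\}$. Since $\theta^\beta=\sqrt2$,
\[
\sum_{j\in S}(1+\lambda_j^\beta)\leq C\sum_{k\leq K}\sum_{i\geq i_0}2^{I-i}\big(1+\delta^{-\beta}2^{-k\beta/2}2^{i/2}\big)\leq C\sqrt d\,2^{-i_0/2}\delta^{-\beta}.
\]
This proves (\ref{eq:norm}).

\subsubsection{Choosing the bandwidth}
Take $i_0=0$ and $\delta=(4C_1)^{1/\beta}h$. Then $|T|\leq n^{1/4}$ and $H=\tilde H$. By (\ref{eq:neg}), (\ref{eq:pos}) and Lemma \ref{lem:risk}, $R_{n,d}\leq Ch^s$ for every $\beta>0$. This settles the case $h\leq h_*$.

\subsubsection{Screening when $h>h_*$}
Now $\beta\geq1$. We may assume that $d$ exceeds a large constant, because $\delta_{n,d}\geq h_*$. Put $\rho:=eh/h_*$ and $\delta:=C_3h_*\ln^2\rho$, and let $i_0$ be the least integer with $2^{i_0/2}\geq C_2\rho^\beta$. The constant $C_2$ is chosen large first, and then $C_3$. The bound in (\ref{eq:norm}) is now at most $n^{1/4}$. Also $\ln n\leq\sqrt d\,h_*^{-\beta}$, so
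\begin{equation}\label{eq:small}
(K+1)\,n^{1/4}\exp(-d^{3/5}/2)+d^{-1/10}\leq C\delta .
\end{equation}

$1^0$. Let $\Phi$ be the distribution function of $\xi$, let $m=\lfloor c\ln d\rfloor$, and define
\[
\psi(x):=\cT_m\big(2\Phi(m^{1/\beta-1}x)\big)^2.
\]
This is a polynomial of degree $2m$ and length at most $C^m$ in $\Phi(m^{1/\beta-1}x)$. Each nonconstant power is a distribution function whose characteristic function vanishes for $|\omega|>2m^{1/\beta}$. By Lemma \ref{lem:u} there is $u$ with $Eu(x+\epsilon_1)=\psi(x)$ and $|u|\leq e^{Cm}\leq d^{1/10}$, provided $c$ is small.

We have $\psi\geq0$ everywhere and $\psi\leq1$ on $(-\infty,0]$. Since $\cT_m(1+y)\geq\frac12e^{cm\sqrt y}$ for $0\leq y\leq1$, we get for $x\geq\delta/2$
\[
\psi(x)\geq\tfrac14\exp\big(c\sqrt{\delta/h_*}\big)=\tfrac14\rho^{c\sqrt{C_3}}\geq12\cdot4^{i_0}.
\]
In particular $4^{i_0}\leq d^{1/10}$, and so $i_0\leq I$.

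$2^0$. Put each coordinate into a set $J$ independently with probability $d^{-1/10}$. Define $H_J$, $\tilde H_J$ and $T_J$ as before, but with $b_{jki}=0$ for $j\in J$. Let
\[
U_J(y):=d^{-9/10}\sum_{j\in J}u(y_j),\qquad T'(y):=E_J\big[T_J(y)\,\ind\{U_J(y)\leq2\}\big].
\]
Then $|T'|\leq n^{1/4}$. The two factors use disjoint coordinates, so for fixed $x$
\[
ET'(x+\epsilon)=E_J\big[E(H_J\mid J)\,P(U_J\leq2\mid J)\big].
\]
The variable $U_J(x+\epsilon)$ is a sum of $d$ independent terms bounded by $d^{-4/5}$, and its mean is $\bar\psi:=d^{-1}\sum_j\psi(x_j)$. Hoeffding's inequality gives $P(|U_J-\bar\psi|>1)\leq2\exp(-d^{3/5}/2)$.

$3^0$. We verify (\ref{eq:bias}) for $T'$. If $\bar\psi>3$, then $M(x)>0$, and $|ET'(x+\epsilon)|\leq C\delta$ by (\ref{eq:small}).

Let $\bar\psi\leq3$. At most a fraction $4^{-i_0}/4$ of the coordinates satisfy $x_j\geq\delta/2$. For the others,
\[
Eb_{jki_0}\leq P(|\xi|\geq\theta^{i_0}/2)\leq C8^{-i_0}\leq4^{-i_0}/4.
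\]
Hoeffding's inequality gives $P(A_k^c\mid J)\leq\exp(-d^{4/5}/2)$. By (\ref{eq:small}), we can replace $H_J$ by $\tilde H_J\in[0,1]$ at a cost of $C\delta$.

If $M(x)\leq0$, then $\bar\psi\leq1$, so $P(U_J>2)\leq C\delta$, and (\ref{eq:neg}) applies to $\tilde H_J$. If $M(x)>0$, a fixed maximizing coordinate lies outside $J$ except with probability $d^{-1/10}$, and then (\ref{eq:pos}) applies. Thus (\ref{eq:bias}) holds, and Lemma \ref{lem:risk} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:super}: lower bound}
Let $\kappa$ be an even real Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_\lambda(x)=\lambda\kappa(\lambda x)$. We say that a finite signed measure $\sigma$ has \emph{gap} $\lambda$ if its Fourier transform vanishes on $[-\lambda,\lambda]$. There is $c_*\in(0,1/2]$ such that gap $\lambda\geq1$ implies
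\begin{equation}\label{eq:gap}
\|\sigma*f_\epsilon\|\leq C\|\sigma\|\exp(-2c_*\lambda^\beta).
\end{equation}
Indeed, $\sigma*f_\epsilon=\sigma*g$ with $g=f_\epsilon-f_\epsilon*\kappa_{\lambda/2}$. Plancherel's theorem gives $\|g\|_2\leq Ce^{-c\lambda^\beta}$, and $\int|y|^\tau|g(y)|dy\leq C$. Hence $\|g\|_1\leq\sqrt{2B}\|g\|_2+CB^{-\tau}$, and we take $B=e^{c\lambda^\beta}$.

\subsubsection{An extension lemma}
For a signed measure $\alpha$ on $(0,\infty)$ write $\|\alpha\|_a:=\int e^{a\sqrt x}\,d|\alpha|(x)$.

\begin{lemma}\label{lem:ext}
Let $\lambda,k>0$, $a\geq0$ and $a'=a+3\sqrt{k\lambda}$. If $\|\alpha\|_{a'}<\infty$, there are signed measures $\eta$ on $(-\infty,0]$ and $r$ on $(0,\infty)$ such that $\alpha-\eta-r$ has gap $\lambda$ and
\[
\|\eta\|+e^k\|r\|_a\leq\|\alpha\|_{a'}.
\]
\end{lemma}
\begin{proof}
On the real Schwartz functions $\psi$ with spectrum in $[-\lambda,\lambda]$ consider the norm
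\[
N(\psi):=\max\Big\{\sup_{x\leq0}|\psi(x)|,\ \sup_{x\geq0}e^{-k-a\sqrt x}|\psi(x)|\Big\}.
\]
We claim that $N(\psi)\leq1$ implies $|\psi(x)|\leq e^{a'\sqrt x}$ for $x>0$.

The function $\psi$ is entire, and $\psi(z)e^{\ri\lambda z-a\sqrt z}$ is bounded in the upper half plane. Its boundary values are at most $e^k$ in modulus, so it is bounded by $e^k$. The lower half plane is symmetric. Hence $g(w):=\psi(w^2)e^{-aw}$ satisfies $|g(w)|\leq e^{k+\lambda|w|^2}$ for $\Re w\geq0$. Moreover $|g|\leq1$ on the imaginary axis.

Consider the right half disc of radius $R=\sqrt{k/\lambda}$. On its arc $|g|\leq e^{2k}$, and the harmonic measure of the arc at $w\in(0,R)$ is $(4/\pi)\arctan(w/R)$. Thus $\ln|g(w)|\leq8kw/(\pi R)\leq3\sqrt{k\lambda}\,w$. For real $w\geq R$ we have $\ln|g(w)|\leq k\leq\sqrt{k\lambda}\,w$. This proves the claim.

Therefore the functional $\psi\mapsto\int\psi\,d\alpha$ has norm at most $\|\alpha\|_{a'}$. The norm $N$ embeds our space isometrically in $C_0(-\infty,0]\oplus C_0[0,\infty)$. By the Hahn--Banach and Riesz theorems, $\int\psi\,d\alpha=\int\psi\,d\eta+\int\psi\,dr$ for all $\psi$, with the stated bound. An atom of $r$ at zero can be moved to $\eta$ without affecting the bound. A finite measure that annihilates all these $\psi$ has gap $\lambda$.
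\end{proof}

\subsubsection{Bounded dimension}
Take $\lambda=C(\ln n)^{1/\beta}$ and $\delta=1/(18\lambda)$. Apply Lemma \ref{lem:ext} with $\alpha=D_\delta$, $a=0$ and $k=2$, so that $\|\alpha\|_{a'}=e$. The resulting measure $\sigma$ has $\|\sigma\|\leq4$ and $\sigma(u,\infty)\geq1-1/e$ for $0<u<\delta$. By (\ref{eq:gap}), Lemma \ref{lem:two} applies to $\Sigma=-\sigma\otimes D_0^{\otimes(d-1)}$ and gives $R_{n,d}\geq c(\ln n)^{-s/\beta}$. Since always $\delta_{n,d}\leq Ch$, this settles every bounded range of $d$. From now on $d$ exceeds a large constant.

\subsubsection{A multiscale family of distributions}
$1^0$. \emph{Parameters.} Put $h_0=\min(h,h_*)$ and $\rho=eh/h_0$, so that $\delta_{n,d}=\min\{1,h_0\ln^2\rho\}$. In the cases covered by the theorem $\rho\leq Cd$, and $\rho=e$ if $\beta<1$.

Let $\lambda_*=C_4\{\ln(ed)\}^{1/\beta}$, where $C_4\geq1$ is such that $de^{-c_*\lambda_*^\beta}\leq1$. Let $C_5\geq C_4$ be a constant to be chosen. Redefine $I\geq0$ as the least integer with $\lambda_0:=2^I\lambda_*\geq C_5/h_0$. Then $\lambda_0\leq2C_5/h_0$. For $0\leq i\leq I$ set
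\[
\lambda_i=2^{-i}\lambda_0,\qquad\omega_i=2^{-i\beta},\qquad
k_i=\begin{cases}2\beta+1,&i<I,\\ \lambda_*^\beta,&i=I,\end{cases}\qquad
a_i=3\sum_{l=i}^I\sqrt{k_l\lambda_l},
\]
and let $a_{I+1}=0$. Since $k_I\lambda_I\leq C/h_*$, we have $a_0\leq C\sqrt{C_5/h_0}$. Take $\delta=c_1\delta_{n,d}$, with $c_1\leq1$ so small in terms of $C_5$ that
\[
p:=\exp(-a_0\sqrt\delta)\geq\rho^{-1/2}.
\]
In particular $dp\geq c\sqrt d$, where $c$ does not depend on $C_5$.

$2^0$. \emph{Components.} Let $\alpha_0=pD_\delta$, so that $\|\alpha_0\|_{a_0}=1$. For $i=0,\ldots,I$ apply Lemma \ref{lem:ext} to $\alpha_i$ with parameters $\lambda_i,k_i,a_{i+1}$. This gives $\sigma_i=\alpha_i-\eta_i-r_i$, and we put $\alpha_{i+1}=|r_i|$. By induction $\|\alpha_i\|_{a_i}\leq2^{-i}\omega_i^2$ for $i\leq I$.

In $\sigma_I$ we replace $r_I$ by $r_I(\rR)D_0$. This changes $\sigma_I$ by at most $2e^{-\lambda_*^\beta}\|\alpha_I\|_{a_I}$ in norm. All $\sigma_i$ have total mass zero, and by (\ref{eq:gap})
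\begin{equation}\label{eq:sig}
\|\sigma_i\|\leq2^{1-i}\omega_i^2,\qquad\|\sigma_i*f_\epsilon\|\leq C2^{-i}\omega_i^2\exp(-2c_*\lambda_i^\beta).
\end{equation}
On $(0,\infty)$ we have $\sigma_i\geq\alpha_i-\alpha_{i+1}$ for $i<I$, and $\sigma_I=\alpha_I$.

$3^0$. \emph{The family.} Let $\vartheta(z)=1-\sin z/z$. It is the Fourier transform of a finite measure on $[-1,1]$, and $c\min(1,z^2)\leq\vartheta(z)\leq2$. Moreover $\vartheta(z)/z^2$ decreases for $z>0$. Indeed, its derivative has the sign of $3\sin z/(2+\cos z)-z$, a function which vanishes at zero and has derivative $-(1-\cos z)^2/(2+\cos z)^2$. Consequently
\[
t_i(z):=\frac{\vartheta(\omega_iz)}{8\omega_i^2}
\]
increases with $i$, and $0\leq t_i\leq1/(4\omega_i^2)$.

By (\ref{eq:sig}) there is a probability measure $\mu_0$ on $(-\infty,0]$ that dominates $\sum_i|\sigma_i|/(4\omega_i^2)$ on that half line. Define
\[
\mu_z:=\mu_0+\sum_{i=0}^It_i(z)\sigma_i,\qquad z\in\rR .
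\]
This measure has mass one and is nonnegative on $(-\infty,0]$. On $(0,\infty)$, summation by parts gives
\[
\mu_z\geq t_0\alpha_0+\sum_{i=1}^I(t_i-t_{i-1})\alpha_i\geq t_0\alpha_0.
\]
So $\mu_z$ is a probability measure, and $\mu_z\{\delta\}\geq p\vartheta(z)/8$.

\subsubsection{Separation and closeness}
Let $m=c_2\sqrt{dp}$ and
\[
\Sigma:=\mu_0^{\otimes d}-\int\mu_z^{\otimes d}\,\kappa_m(z)\,dz .
\]
It has total mass zero and norm at most $1+\|\kappa\|_1$. For $0<u<\delta$,
\[
\Sigma\{x\leq u\one\}\geq1-\int|\kappa_m(z)|e^{-dp\vartheta(z)/8}dz\geq1-\frac{Cm}{\sqrt{dp}}-Ce^{-cdp}\geq\frac12,
\]
provided $c_2$ is small and $d$ is large.

Expand the tensor power. A term has a factor $\sigma_{i_j}$ in each coordinate $j$ of some set $S$, and $\mu_0$ in the other coordinates. Its coefficient in $\Sigma$ is $g(0)-\int g\kappa_m$, where $g=\prod_{j\in S}t_{i_j}$. This coefficient is at most $C\prod_{j\in S}(4\omega_{i_j}^2)^{-1}$ in absolute value. It vanishes if $\sum_{j\in S}\omega_{i_j}\leq m$, because $g$ is then the Fourier transform of a measure on $[-m,m]$.

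Every remaining term has $\sum_{j\in S}\lambda_{i_j}^\beta>\lambda_0^\beta m$. We use this for one half of the exponent in (\ref{eq:sig}), and $\lambda_i\geq\lambda_*$ for the other half:
\[
\|\Sigma*f_\epsilon^{\otimes d}\|\leq Ce^{-c_*\lambda_0^\beta m}\Big(1+C\sum_i2^{-i}e^{-c_*\lambda_*^\beta}\Big)^d\leq Ce^{-c_*\lambda_0^\beta m}.
\]
Finally,
\[
\lambda_0^\beta m\geq c_2C_5^\beta(\rho/e)^\beta\rho^{-1/4}\,h^{-\beta}\sqrt d\geq cC_5^\beta\ln n .
\]
For large $C_5$, Lemma \ref{lem:two} applies and gives $R_{n,d}\geq c\delta_{n,d}^s$. \qed

\subsection{Proof of Theorem \ref{th:ord}}
Put $\nu=2\beta-1$. The inverse of $W_d$ on $[d^{1/3},\infty)$ is
\[
\Lambda(V)=\begin{cases}(dV)^{1/3},&1\leq V\leq\sqrt d,\\
\ell\sqrt{d\min(\ell,d)},&V>\sqrt d,\end{cases}\qquad\ell:=\ln(eV/\sqrt d).
\]

\subsubsection{An approximation lemma}
The following construction adapts the small-error polynomials of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}.

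\begin{lemma}\label{lem:poly}
Let $0<v\leq1$ and $B=\min(d,1/v)$, and let $1\leq r\leq B$ be an integer. There is a function $a(N)=\sum_{i=0}^mc_ie^{-ivN}$ with
\[
m\leq C\sqrt{rB},\qquad\sum_i|c_i|\leq\{C/(vB)\}^m,
\]
such that $a(0)=1$, $a(1)=\cdots=a(r)=0$, and $|a(N)|\leq4^{-r}$ for $r\leq N\leq d$.
\end{lemma}
\begin{proof}
Let $z(N)=(1-e^{-vN})/(vB)$. It lies in $[0,1]$ for $0\leq N\leq d$, and $z(i)\geq i/(2B)$ for $i\leq B$. For $0<b\leq1$ and $k=\lceil b^{-1/2}\rceil$ put
\[
P_b(z)=\cT_k\Big(1-\big(1-\cos\tfrac\pi{2k}\big)\frac zb\Big),\qquad Q_b(z)=\frac{\cT_k(1+b-z)}{\cT_k(1+b)}.
\]
Both equal one at zero and are bounded by one on $[0,1]$. Also $P_b(b)=0$, and $|Q_b|\leq1/(1+k^2b)\leq1/2$ on $[b,1]$. The product $Q_{z(r)}^{2r}\prod_{i=1}^rP_{z(i)}$ has degree $m\leq C\sqrt{rB}$ and length at most $C^m$. Substituting $z=z(N)$ gives $a$.
\end{proof}

\subsubsection{Upper bound}
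Let $V>1$ and $\delta=V^{-1/\nu}$. For $0\leq k\leq K:=\lfloor\log_2(1/\delta)\rfloor$ put $\delta_k=2^k\delta$ and $V_k=\delta_k^{-\nu}$. Let $\xi,\xi_1,\ldots,\xi_d$ now be independent, with a common $C^\infty$ density supported in $[1/2,1]$. Set $u_k=u_{\delta_k\xi}$ and $N_k=\#\{j:x_j>\delta_k\xi_j\}$. By Lemma \ref{lem:u}, $\sup_xEu_k^2(x+\epsilon_1)\leq CV_k$.

$1^0$. For $w_0,\ldots,w_K\geq0$, with partial sums $S_k$ and $S_{-1}=0$, define
\[
T_w(y):=\prod_{j=1}^d\Big\{1-\sum_k(e^{-S_{k-1}}-e^{-S_k})u_k(y_j)\Big\}.
\]
The events $\{x_j>\delta_k\xi_j\}$ are nested in $k$, so $ET_w(x+\epsilon)=E\exp(-\sum_kw_kN_k)$. Each factor has mean in $[0,1]$ and standard deviation at most $C\sum_kw_k\sqrt{V_k}$. Hence
\begin{equation}\label{eq:Tw}
ET_w^2(x+\epsilon)\leq\exp\Big\{C\Big(\sum_kw_k\sqrt{dV_k}\Big)^2\Big\}.
\end{equation}

$2^0$. We choose functions $a_k$ from Lemma \ref{lem:poly}. If $V_k\leq\sqrt d$, take $r=1$ and $v=(dV_k)^{-2/3}$, so that $vB=1$. Then $\ln\sum|c_i|\leq C(dV_k)^{1/3}$, and every exponent $w_k=iv$ satisfies $w_k\sqrt{dV_k}\leq C(dV_k)^{1/6}$.

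If $V>\sqrt d$, let $k_0\leq C\ell$ be the number of $k$ with $V_k>\sqrt d$. Take $a_k\equiv1$ for $0<k<k_0$. For $a_0$ take $r=\min(k_0,d)$ and $v=(dV\sqrt{rd})^{-1/2}$, so that $B=d$. Then $|a_0(N)|\leq4^{-k_0}$ for $N=1,\ldots,d$. Also $w_0\sqrt{dV}\leq C(rd)^{1/4}$ and
\[
\ln\sum|c_i|\leq C\sqrt{rd}\,(\ell+\ln r)\leq C\Lambda(V).
\]

$3^0$. Expand $\prod_ka_k(N_k)$ in exponentials and replace each by the corresponding $T_w$. This gives $T$ with $ET(x+\epsilon)=E\prod_ka_k(N_k)$. The sums over $k$ are geometric, so (\ref{eq:Tw}) and Minkowski's inequality give $ET^2\leq e^{C\Lambda(V)}$.

The product is bounded by one in absolute value, and it equals one if $M(x)\leq0$. If $M(x)>\delta_k$, then $N_0,\ldots,N_k\geq1$, and its absolute value is at most $4^{-k-1}$. So (\ref{eq:bias}) holds.

Choose $V=W_d(c\ln n)$; the case $V=1$ is trivial. For small $c$ we have $ET^2\leq\sqrt n$, and also $n^{-1/4}\leq\delta$ because $\ln V\leq C\Lambda(V)$. Lemma \ref{lem:risk} gives $R_{n,d}\leq CV^{-s/\nu}$.

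\subsubsection{Lower bound}
We use mixing distributions with matching moments, as is customary for nonsmooth functionals \cite{LNS}.

$1^0$. Let $p=2^{-q}$ and $\mu_t=\frac12\mu_*+p\Delta_\delta^-+tp\Delta_\delta$, where $\Delta_\delta^-$ is the negative part of $\Delta_\delta$. For $0\leq t\leq1$ this is a probability measure, and $\mu_t(-\infty,u]=1-tp$ for $0<u<\delta$. By Assumption \ref{as:ord}(b),
\[
\chi^2:=\int\frac{(p\Delta_\delta*f_\epsilon)^2}{\mu_0*f_\epsilon}\leq C\delta^\nu .
\]

Let $0<b\leq1$, let $1\leq r\leq bd$ be an integer, and put $M=\lfloor\sqrt{rpbd}/6\rfloor$ and $m=M+1$. On the circle let $\eta$ be $D_0$ minus the de la Vall\'ee Poussin kernel of order $M$; for $M=0$ subtract the uniform law instead. Then $\|\eta\|\leq4$. The Fourier coefficients of $\eta$ lie in $[0,1]$, vanish for $|k|\leq M$, and equal one for $|k|>2M$. Define
\[
t(\varphi)=b(1-\cos\varphi)/2,\qquad\Sigma=\int\mu_{t(\varphi)}^{\otimes d}\,\eta(d\varphi).
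\]

$2^0$. We have $\{1-pt(\varphi)\}^d=Ee^{\ri\varphi Z}$, where $Z$ is a sum of $d$ independent steps that equal $\pm1$ with probability $pb/4$ each and zero otherwise. Hence $\Sigma\{x\leq u\one\}\geq P(Z>2M)$.

Split the steps into $r$ blocks of size at least $d/(2r)$. A block sum is symmetric, has variance $v\geq pbd/(4r)\geq p/4$, and has fourth moment at most $v+3v^2$. By the Paley--Zygmund inequality it exceeds $\sqrt{v/2}$ with probability at least a constant $c_3$. If all blocks do so, then $Z\geq\sqrt{rpbd/8}>2M$. Therefore $\Sigma\{x\leq u\one\}\geq c_3^r$.

$3^0$. Expand $(\mu_t*f_\epsilon)^{\otimes d}$ in powers of $t$. The coefficient of $t^k$ is a sum of $\binom dk$ terms, whose densities with respect to $(\mu_0*f_\epsilon)^{\otimes d}$ are orthogonal. Its $L^1$ norm is therefore at most $\{\binom dk\chi^{2k}\}^{1/2}$. Also $\int t^kd\eta=0$ for $k<m$, and $|\int t^kd\eta|\leq4b^k$. Thus
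\[
\|\Sigma*f_\epsilon^{\otimes d}\|\leq4\sum_{k\geq m}\varrho^k,\qquad\varrho^2:=edb^2\chi^2/m .
\]
By Lemma \ref{lem:two}, $R_{n,d}\geq cc_3^r\delta^s$ whenever $\varrho\leq1/2$ and $8n\varrho^m\leq1$.

$4^0$. If $1\leq V\leq\sqrt d$, take $r=1$, $b=(dV)^{2/3}/d$ and $\delta=c_4V^{-1/\nu}$. Then $m\geq c(dV)^{1/3}$, and $\varrho\leq1/e$ for small $c_4$.

If $V>\sqrt d$, take $b=1$, $r=\min(d,\lceil c_5\ell\rceil)$ and $\delta=c_4(\sqrt d\,e^{\ell/2})^{-1/\nu}$. Then $m\geq c\sqrt{rd}$, and $\varrho\leq e^{-1-\ell/4}$ for small $c_4$. For small $c_5$ we have $c_3^r\delta^s\geq cV^{-s/\nu}$.

In both cases $\varrho^m\leq e^{-c\Lambda(V)}$. Choose $V=W_d(C\ln n)$, so that $\Lambda(V)\geq C\ln n$. For large $C$ we obtain $R_{n,d}\geq cV^{-s/\nu}$. \qed

\subsection{Proofs of the corollaries}
\emph{Corollary \ref{cor:cons}.} By passing to subsequences we may assume that $d$ is bounded, in which case everything is immediate, or that $d\to\infty$. In the latter case $\delta_{n,d}\to0$ if and only if
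\[
\max\{0,\ln(d/\ln^2n)\}=o\big((\ln d)^{(\beta+1)/(2\beta)}\big).
\]
When $d>\ln^2n$, both this condition and the stated one force $\ln d\sim2\ln\ln n$, so they are equivalent. For the second claim, note that for any fixed $A>0$ we have $W_d(A\ln n)\to\infty$ if and only if $d=o(\ln^3n)$. \qed

\medskip
\noindent\emph{Corollary \ref{cor:sup}.} Only the upper bounds need proof. We may assume that $n$ is large and $d\leq\ln^3n$.

From the first half of the sample form, for each coordinate $j$, the grid of points $Y_j^{(l)}+k/n$ with $|k|\leq n^2$. Cut the line into $N=\lceil\sqrt n\rceil$ intervals of probability $1/N$ under the law of $X_j$. Except with probability $dNe^{-c\sqrt n}$, each of these intervals, for every $j$, contains some $X_j^{(l)}$ with $|\epsilon_j^{(l)}|\leq n$. There is then a grid point in $[X_j^{(l)}-1/n,X_j^{(l)}]$. So rounding any $x$ down to the product grid changes $F_X$ by at most $d(2/N+Ln^{-s})$. If no grid point lies below $x$, we use the value zero.

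Split the second half into at least $\sqrt n$ blocks of size $\lfloor n^{1/3}\rfloor$. Let $\bar R$ be the pointwise upper bound for one block. At each grid point take the median of the block estimates, projected on $[0,1]$. It errs by more than $2\bar R$ with probability at most $e^{-\sqrt n/8}$. The product grid has at most $(2n^3)^d$ points, so the uniform risk is at most $2\bar R+Cdn^{-\min(s,1/2)}$.

Passing from $n$ to $n^{1/3}$ changes only the constants in the two theorems. The last term is absorbed as well; for Theorem \ref{th:ord} use $W_d(c\ln n)\leq\sqrt d\,n^c$ with $c$ small. \qed

\subsection{Laplace and Gamma errors}
Part (a) of Assumption \ref{as:ord} is standard. For part (b), place the singular point of $f_\epsilon$ at zero, and take $q>\beta$ and $\mu_*=D_{-1}$. For $|y|\leq2q\delta$ we have $|\Delta_\delta*f_\epsilon(y)|\leq C\delta^{\beta-1}$ and $f_\epsilon(y+1)\geq c$. For other $y$, bounding the difference by the $q$th derivative gives
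\[
|\Delta_\delta*f_\epsilon(y)|\leq C\delta^q\big(1+|y|^{\beta-1-q}\big)f_\epsilon(y+1).
\]
With the convention $0/0=0$, both regions contribute $O(\delta^{2\beta-1})$ to the integral.

\end{document}
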